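# The Iteration Bound for Strongly Polynomial Successive Approximation Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongly polynomial successive approximation algorithm of Goldberg and Tarjan finds a minimum-cost circulation with $O(\min\{\log(nC), m\log n\})$ calls of a refinement subroutine, on a network with $n$ vertices, $m$ arcs, and integer costs of absolute value at most $C$. Its authors asked whether the number of calls could be reduced to $O(n\log n)$.

We show that their bound is tight at every density and for every $C\ge n^5$, when the algorithm starts from the zero circulation and computes prices as they prescribe. Moreover, $\Omega(\min\{\log(nC), m\log n\})$ of the calls each scan $\Omega(nm)$ edges. The result holds for the blocking flow method with arbitrary blocking flows, and for the push/relabel method with edge lists sorted by cost and an arbitrary vertex order. The hard networks have no multiple arcs and have polynomially bounded capacities. In particular, the best implementations given by Goldberg and Tarjan take $\Theta(n^5\log n)$ time in the worst case on dense networks.

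## 1 Introduction

In the *minimum-cost circulation problem* we are given a network with arc capacities and arc costs, and we seek a cheapest flow that is conserved at every vertex. The book of Ahuja, Magnanti, and Orlin [1] surveys the problem and its algorithms.

One of the standard methods is the successive approximation, or cost scaling, method of Goldberg and Tarjan [8], which builds on work of Bertsekas [2] and Tardos [13]. A subroutine *refine* halves the amount by which a circulation violates the optimality conditions. The strongly polynomial version precedes each call by a *tightening* step, which computes the exact error of the current circulation and prices that fit it. This lets the algorithm skip scales at which there is nothing to do. The number of calls is $O(K)$, where

$$K=\min\{\log(nC),\ m\log n\}.$$

Here $n$ is the number of vertices, $m$ is the number of arcs, and $C$ bounds the absolute values of the integer costs.

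Goldberg and Tarjan [8, Sections 4.2 and 10] asked whether the algorithm could be improved to make $O(n\log n)$ calls, possibly by using ideas of Galil and Tardos [6]. There was also reason to doubt the factor $\log n$. The same analysis gives a bound of $O(nm^2\log n)$ iterations for minimum-mean cycle canceling [7], and Radzik and Goldberg [12] showed that the true bound for that algorithm is $\Theta(nm^2)$. Theirs is the closest earlier result. For successive approximation itself, the appendix of [8] gives a network on which one call of *refine* is slow under one vertex order. Cheriyan and Maheshwari [4] give hard networks for particular orders in the related maximum flow algorithm. We know of no earlier proof that the bound on the number of calls is tight.

In this paper we show that neither the factor $m/n$ nor the factor $\log n$ can be saved by a better analysis, a better vertex order, or a better blocking flow routine. Nor can the work of the calls be amortized. Call an execution of the algorithm *standard* if prices are computed as in [8, Section 3.1] and *refine* is either

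* the blocking flow method, with any choice of blocking flows, or
* the generic push/relabel method, with any choice of active vertices, each push using an admissible arc of least original cost out of the chosen vertex.

With edge lists sorted by cost, the second case includes the first-in first-out, wave, first-active, and dynamic tree implementations of [8]. The *scan count* of a call is the sum, over all increases of a vertex price, of the degree of that vertex. It is a lower bound on the running time of the edge list implementations of both methods.

**Theorem 1.1** *Let $n$ be sufficiently large, let $n\le m\le n^2$, and let $C\ge n^5$. There is a network with at most $n$ vertices, at most $m$ arcs, no multiple arcs, integer capacities of size $O(m\log n)$, and integer costs of absolute value at most $C$, with the following property. Every standard execution that starts from the zero circulation makes $\Omega(K)$ calls of refine, each of which makes $\Omega(n^2)$ price increases and has scan count $\Omega(nm)$. In the blocking flow method, each of these calls computes $\Omega(n)$ blocking flows.*

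Table 1 compares the theorem with the known upper bounds.

| Quantity | Upper bound [8] | Lower bound |
|---|---|---|
| Calls of *refine* | $O(K)$ | $\Omega(K)$ |
| Blocking flows | $O(nK)$ | $\Omega(nK)$ |
| Price increases | $O(n^2K)$ | $\Omega(n^2K)$ |
| Time, wave method | $O(n^3K)$ | $\Omega(nmK)$ |
| Time, with dynamic trees | $O(nm\log(n^2/m)K)$ | $\Omega(nmK)$ |

Table 1: Worst-case totals for standard executions, for $C\ge n^5$.

These are lower bounds for an algorithm, and the problem itself can be solved faster. See Orlin [11] for strongly polynomial time, and Chen et al. [3], Wice [14], and Haeupler, Jiang, and Saranurak [9] for bounded integer data. Our theorem does not cover variants that choose other prices in the tightening step.

Some ingredients of the construction are familiar. Dense bipartite graphs combined with long paths go back to Zadeh [15]. Geometrically decreasing costs that alternate between two families of arcs appear in the examples of Cornelissen and Manthey [5] for cycle canceling. Repeated traversal of a path under unfavorable tie-breaking is used in the appendix of [8], and for an auction algorithm by Konrad et al. [10]. The new difficulty is to make each of $\Theta(m)$ arcs delay the algorithm for $\Theta(\log n)$ calls, using only $O(n)$ vertices and without knowing the circulation from which any call starts.

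Section 2 reviews the algorithm. Section 3 shows that a path of $l$ arcs of negligible cost resists flow as though it cost $\Omega(l\epsilon)$, where $\epsilon$ is the error parameter. Sections 4 and 5 build and analyze a network from such paths. Section 6 proves Theorem 1.1 and determines the number of calls for other scaling factors. Section 7 examines the assumption on the choice of arcs.

## 2 Foundations

### 2.1 Definitions

We follow the conventions of [8], and cite its results by their numbers in the technical report. Each arc $(v,w)$ has a reverse arc, a capacity $u(v,w)$, and a cost $c(v,w)=-c(w,v)$. An arc and its reverse form an *edge*. A *pseudoflow* $f$ satisfies $f(v,w)=-f(w,v)\le u(v,w)$. The *excess* of a vertex is the net flow into it. A vertex is *active* if its excess is positive and *deficient* if its excess is negative. A *circulation* is a pseudoflow with all excesses zero.

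An arc is *residual* if $f(v,w)<u(v,w)$. Given prices $p$, its *reduced cost* is $c_p(v,w)=c(v,w)-p(v)+p(w)$. It is *admissible* if it is residual and has negative reduced cost. The pseudoflow is *$\epsilon$-optimal* with respect to $p$ if all residual arcs have reduced cost at least $-\epsilon$. In that case every residual path $\Gamma$ from $v$ to $w$, with $|\Gamma|$ arcs, satisfies

$$p(v)\le p(w)+c(\Gamma)+\epsilon|\Gamma|. \tag{1}$$

The *error* of a circulation is the least $\lambda\ge0$ such that every residual cycle has mean cost at least $-\lambda$.

A *link* is an arc of positive capacity whose reverse has capacity zero. It is *empty* if its flow is zero and *full* if its flow equals its capacity. A *chain* is a directed path of links that all have cost 1 and all have the same capacity.

We use two standard consequences of flow decomposition. Let $g$ be a circulation. If $v$ is active for a pseudoflow $f$, then a simple path of arcs with $f<g$ leads from $v$ to a deficient vertex. If $f$ is a circulation, then every arc with $f<g$ lies on a simple cycle of such arcs. Arcs with $f<g$ are residual for $f$.

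### 2.2 The Algorithm

An iteration begins by computing the error $\lambda$ of the current circulation. If $\lambda=0$ the algorithm stops. Otherwise it sets

$$p(v)=-\min\{c(\Gamma)+\lambda|\Gamma| : \Gamma\text{ is a residual path, possibly empty, ending at }v\}. \tag{2}$$

These are the prices of [8, Section 3.1]. It then calls *refine* with $\epsilon=\lambda/2$. Sections 3–5 use only the inequality $\lambda\ge2\epsilon$.

The subroutine first saturates every arc of negative reduced cost. We call this the *saturation step*. It then eliminates the active vertices in one of two ways.

The *generic method* applies two operations to active vertices. A *push* sends along an admissible arc the smaller of the excess of its tail and its residual capacity. A *relabeling* applies when no admissible arc leaves the vertex. It raises the price of the vertex by $\epsilon$ plus the least reduced cost of a residual arc leaving it.

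The *blocking flow method* works in rounds. A round raises by $\epsilon$ the price of every vertex reachable from an active vertex along admissible arcs. It then sends a blocking flow along admissible arcs from the active vertices to the deficient ones, within the limits of their excesses and deficits.

Both methods terminate and have the following properties after the saturation step [8, Sections 5 and 8]:

* The pseudoflow is always $\epsilon$-optimal with respect to the current prices.
* Every change of a price is an increase by at least $\epsilon$.
* No vertex becomes deficient, and a deficient vertex still has its initial price.

The next lemma lets us treat the two methods together.

**Lemma 2.1** *Just after the price of a vertex $v$ is increased, there is a pseudoflow that is $\epsilon$-optimal with respect to the new prices, for which $v$ is active, and whose deficient vertices are all deficient for the current pseudoflow.*

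*Proof:* In the generic method, take the current pseudoflow. In the blocking flow method, $v$ is not deficient and is reached from an active vertex by an admissible path. All prices on this path rise equally, so it stays admissible. Send a sufficiently small positive amount along it. Any new residual arcs have positive reduced cost. ∎

We call this pseudoflow a *witness* for the increase.

*Remark:* The edge list implementations in [8] push along the current arc of a vertex, and all earlier arcs on its list are inadmissible [8, proof of Lemma 6.1]. Their executions are therefore standard if the lists are sorted by increasing cost. This includes the dynamic tree method. Its tree arcs are admissible current arcs, and the inner vertices of a tree path have zero excess. A *send* from $v$ moves across each arc of the path the minimum of the excess of $v$ and the residual capacities up to and including that arc. Ordinary pushes along the path have exactly the same effect.

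## 3 The Resistance of a Chain

An excess that moves along a chain with equal prices is turned back after each relabeling, because the backward arc has cost $-1$ and the forward arc has cost $1$. With a single excess, each step of progress requires a return to the start. Several excesses can help each other if they are processed in a suitable order. The following lemma shows that this saves at most a factor of two.

**Lemma 3.1** *Consider a call of refine in a standard execution. Let $w_0,\dots,w_h$ be consecutive inner vertices of a chain, where $1\le h\le\epsilon-1$. Suppose that each has degree two, has initial price zero, and is not deficient after the saturation step. If the link $(w_{h-1},w_h)$ carries flow at some later time, then the price of $w_0$ is increased at least $(h+1)/2$ times.*

*Proof:* Call $(w_j,w_{j+1})$ link $j$, and let $r_j$ be its reduced cost. Initially $r_j=1$ for $0\le j<h$, so the saturation step empties these links. Thus $w_1,\dots,w_h$ start with zero excess. We follow the call up to the first time that link $h-1$ carries flow.

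In the blocking flow method, zero excesses stay zero, so the $h$ links always carry equal flows. When they first receive flow they are all admissible, and hence $p(w_0)>p(w_1)>\dots>p(w_h)\ge0$. These prices are multiples of $\epsilon$, so $p(w_0)$ has been increased at least $h$ times.

Now consider the generic method. The two links at an active vertex $w_j$ have equal capacity. Hence both arcs leaving $w_j$ have residual capacity at least its excess, and a push from $w_j$ moves all of its excess.

Let $\rho_j$ be the number of relabelings of $w_j$ so far. In the period considered, $\rho_h=0$. We claim that each link $j$ is always in one of the following two states.

| State | Relabelings | If $j\ge1$ | If $j=0$ |
|---|---|---|---|
| *level* | $\rho_j=\rho_{j+1}$ | $r_j=1$ | $1\le r_0\le 1+\rho_1$ |
| *steep* | $\rho_j=\rho_{j+1}+1$ | $r_j=-\epsilon$ | $-\epsilon\le r_0\le1+\rho_1-\epsilon$ |

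Initially all links are level. While the claim holds we have $\rho_1\le h-1$, so steep links have $r_j\le-1$. A relabeling of $w_j$ with $j\ge1$ therefore requires link $j-1$ to be steep and link $j$ to be level. It raises $p(w_j)$ by exactly $\epsilon+1$, which makes link $j-1$ level and link $j$ steep. A relabeling of $w_0$ requires link 0 to be level. It lowers $r_0$ by at least $\epsilon$ and leaves $r_0\ge-\epsilon$, which makes link 0 steep. This proves the claim.

Let $t_j$ be the number of active vertices among $w_j,\dots,w_h$, with $t_{h+1}=0$. Next we show that

$$t_j\le\rho_{j-1}\qquad(1\le j\le h+1). \tag{3}$$

This holds initially, and it always holds for $j=h+1$. For $j\le h$, only a push from $w_{j-1}$ to $w_j$ can increase $t_j$. Link $j-1$ is then steep, so afterwards $t_j=1+t_{j+1}\le1+\rho_j=\rho_{j-1}$.

Finally, define $\Phi_j=j+t_j+\rho_{j-1}$. We show that

$$\Phi_j\le2\rho_0+1\qquad\text{for every active }w_j\text{ with }j\ge1. \tag{4}$$

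For $j=1$ this follows from (3). For $j\ge2$ we use induction on the operations. The number $t_j$ cannot increase while $w_j$ remains active, so there are three events to check.

1. *A push from $w_{j-1}$ activates $w_j$.* Since the execution is standard, the cheaper arc $(w_{j-1},w_{j-2})$ is not admissible. Hence link $j-2$ is steep, and $\rho_{j-1}=\rho_{j-2}-1$. The new $t_j$ equals the old $t_{j-1}$. Thus the new $\Phi_j$ equals the old $\Phi_{j-1}$.

2. *A push from $w_{j+1}$ activates $w_j$.* The new $t_j$ equals the old $t_{j+1}$, and $\rho_{j-1}\le\rho_j+1$. Thus the new $\Phi_j$ is at most the old $\Phi_{j+1}$.

3. *Vertex $w_{j-1}$ is relabeled while $w_j$ is active.* Then $t_j=t_{j-1}-1$, and afterwards $\rho_{j-1}=\rho_{j-2}$. Thus the new $\Phi_j$ equals the old $\Phi_{j-1}$.

In each case the comparison is with a vertex that was active before the operation. This proves (4).

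When link $h-1$ first carries flow, $w_h$ is active and $\Phi_h=h+2$. By (4), $\rho_0\ge(h+1)/2$. ∎

## 4 The Hard Networks

The construction has integer parameters $L=2^k$, $q$, $N$, and $R$. Put

$$Q=L/128,\qquad \kappa=k+1,\qquad H=q^2\kappa,\qquad \gamma_i=R^{N+3-i}.$$

We require

$$q\le L,\qquad 2\le N<2q^2,\qquad R\ge Q,\qquad 16L\le n\le Q^2/4. \tag{5}$$

A *bundle* from a vertex $v$ to a vertex $w$ has new vertices $a_1,\dots,a_q$ and $b_1,\dots,b_q$. It has links $(v,a_r)$ and $(b_s,w)$ of capacity $q\kappa$ and cost zero, and $q^2$ *middle links* $(a_r,b_s)$ of capacity $\kappa$.

The network is the disjoint union of two *blocks*, numbered 0 and 1. Each block has three vertices $x,y,z$ and the following parts (see Figure 1).

1. A *first bundle* from $x$ to $y$ and a *second bundle* from $y$ to $z$. Their vertices, including $x,y,z$, form the *core*.

2. Chains from $y$ to $x$ of capacity 1 and lengths $2,4,\dots,2^k$. These $k$ chains are the *probes*.

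3. A *return chain* from $z$ to $x$ of capacity $H-\kappa$ and length $L$. Its vertex at distance $L/16$ from $z$ is the *anchor*.

4. A clique on $q$ new vertices, formed by arbitrarily directed links of capacity 1 and cost zero. Each clique vertex is joined to the anchor by a *spoke*, an edge of cost zero with capacity $2H$ in both directions.

In block $\beta$, the middle links of each bundle are given the distinct *indices* $\beta,\beta+2,\dots,\beta+2(q^2-1)$. A link of index $i$ has cost $-\gamma_i$ if $i\le N$, and cost zero otherwise.

```
        first bundle          second bundle
   x ================> y ================> z
   ^                   |                   |
   +----- probes ------+                   |
   |                                       |
   +------ return chain ------ anchor -----+
                                 |
                               clique
```

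Figure 1: One block.

A block has at most $3L+5q$ vertices and at most $3L+7q^2$ edges. The network thus has at most $16L\le n$ vertices and at most $12L+28q^2$ arcs.

The idea is as follows. By Lemma 3.1, the gain $\gamma_i$ can drive flow only through chains of length $O(\gamma_i/\epsilon)$. For $\Theta(\log L)$ halvings of $\epsilon$ the return chain is too long, and the probes together have too little capacity to fill the link of index $i$. A probe that is slightly too long stays empty and closes a cycle of mean cost $-\Omega(\epsilon)$. When $\epsilon$ is much smaller, both links of index $i$ are full and their flow uses the return chain, so the probes can serve again for index $i+2$. We do not control the transition between these two situations. During it, the other block keeps the error from falling quickly. The clique serves only to raise the scan count.

## 5 Analysis of One Refinement

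For $0\le i\le N$, say that a call of *refine* is *at stage $i$* if

$$\epsilon\ge\gamma_i/Q,\qquad\text{and}\qquad 2n\lambda\le\gamma_{i-2}\ \text{ if } i\ge2. \tag{6}$$

Throughout this section we fix such a call in a standard execution, and we consider only block $i\bmod2$. The input circulation is arbitrary, apart from having error $\lambda$. Write

$$\gamma=\gamma_i,\qquad M=\max\{\gamma,\epsilon\},\qquad \mu=M/\epsilon.$$

From (5) and (6) we obtain $\epsilon\ge Q^2\ge4n$, $\gamma\ge2L$, and $1\le\mu\le L/128$. In particular $8M\le n\epsilon$.

Call the middle links of index less than $i$ *heavy*, and all other edges *light*. Heavy links exist only if $i\ge2$. The absolute costs of the light edges sum to at most

$$\frac{2\gamma}{1-R^{-2}}+3L\le4M. \tag{7}$$

Let $g$ be the circulation that, for each heavy index, sends $\kappa$ units through the two links of that index and back along the return chain. It is feasible because there are $\lfloor i/2\rfloor\le q^2-1$ heavy indices. Since $g$ fills every heavy link, an arc with $f<g$ is never the reverse of a heavy link, whatever the pseudoflow $f$.

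### 5.1 The Initial State

**Lemma 5.1** *All initial prices lie in $[0,4M]$. A vertex at undirected distance at least $2\mu$ from the core has initial price zero.*

*Proof:* First we show that every heavy link is full in the input circulation $f$. Otherwise it lies on a simple cycle of arcs with $f<g$. By (6) and (7), this residual cycle has cost at most $-2n\lambda+4M<-n\lambda$. This contradicts the definition of $\lambda$.

Hence every simple residual path has cost at least $-4M$, and (2) gives the first assertion. If $p(v)>0$, a simple path $\Gamma$ attaining the minimum in (2) has $|\Gamma|<4M/\lambda\le2\mu$. It also contains an arc of cost less than $-\lambda$, which must be a middle link. ∎

**Lemma 5.2** *After the saturation step, every deficient vertex is in the core.*

*Proof:* The anchor and the clique vertices have price zero by Lemma 5.1. The saturation step therefore does not change the flow on the clique or the spokes. The clique vertices keep zero excess, and the spokes carry zero net flow out of the anchor.

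Let $v$ be an inner vertex of a chain. If $p(v)=0$, its outgoing chain link has positive reduced cost and is emptied. If $p(v)>0$, the last arc of a path attaining the minimum in (2) has reduced cost $-\lambda$ and is saturated. This fills the incoming link of $v$ or empties its outgoing link. The two links have equal capacity, so in no case is $v$ deficient. ∎

It follows that, for the current pseudoflow and for every witness, the deficient vertices lie in the core and have price at most $4M$.

### 5.2 Bounds on the Prices

**Lemma 5.3** *Every heavy link is full in the current pseudoflow at all times, and in every witness.*

*Proof:* Let $f$ be a witness for an increase of $p(v)$. A simple path of arcs with $f<g$ leads from $v$ to a deficient vertex. It has cost at most $4M$, so (1) gives $p(v)\le8M+n\epsilon\le2n\epsilon$. All prices thus stay in $[0,2n\epsilon]$. A heavy link always has reduced cost at most $-2n\lambda+2n\epsilon<-\epsilon$, and $\epsilon$-optimality forces it to be full. ∎

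Prices on the return chain can reach order $n\epsilon$. The next lemma shows that the prices at the two ends of the probes stay much lower.

**Lemma 5.4** *At all times, $p(x)\le10M$ and $p(y)\le14M$.*

*Proof:* Both bounds hold initially. Let $f$ be a witness for an increase of $p(x)$. Let $X$ be the set of vertices reachable from $x$ by traversing, in the forward direction, bundle links that are not full. We claim that the total excess of $X$ is at most zero.

Suppose that $y\notin X$. Then $X$ consists of $x$ and inner vertices of the first bundle. At each of these vertices the total capacity of the incoming links is at most that of the outgoing links; at $x$ the two totals are $H-1$ and $H$. The same is then true of the set $X$. All links leaving $X$ are full, and the claim follows.

Suppose that $y\in X$, and let $Y$ be the rest of the core. Each vertex of $Y$ is $z$ or an inner vertex of a bundle, so its incoming capacity is at least its outgoing capacity. All links entering $Y$ are full, so $Y$ has nonnegative total excess. The vertices outside the core also have nonnegative excess. The excesses in the block sum to zero, and the claim follows again.

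Since $x$ is active, $X$ contains a deficient vertex. This vertex is reached from $x$ by at most six residual arcs of nonpositive cost. By (1), $p(x)\le4M+6\epsilon\le10M$.

Now let $f$ be a witness for an increase of $p(y)$. Suppose that $f(y,a)<g(y,a)$ for some link $(y,a)$ of the second bundle. The heavy links leaving $a$ are full, so $a$ is deficient. Then $p(y)\le4M+\epsilon$.

Otherwise $f\ge g$ on all links leaving $y$. Since $y$ is active, $f(b,y)>g(b,y)$ for some link $(b,y)$. Unless $b$ is deficient, $f(a,b)>g(a,b)$ for some middle link $(a,b)$, which must be light. Unless $a$ is deficient, the link $(x,a)$ carries flow. Reversing these links gives a residual path from $y$ to $x$ or to a deficient vertex. It has at most three arcs and cost at most $\gamma$. By (1), $p(y)\le10M+\gamma+3\epsilon\le14M$. ∎

**Lemma 5.5** *Let $v_0,\dots,v_l$ be a probe or the return chain, with $l\ge128\mu$. If it carries flow in the output circulation, then the final prices satisfy $p(v_{l/16+1})\ge l\epsilon/4$ and $p(v_0)\ge23M$.*

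*Proof:* Put $h=l/2-1$ and $w_j=v_{l/16+1+j}$ for $0\le j\le h$. None of these vertices is the anchor, and all are at distance at least $l/16\ge8\mu$ from the core. By Lemmas 5.1 and 5.2 they satisfy the hypotheses of Lemma 3.1. Hence $p(w_0)$ is increased at least $l/4$ times, which gives the first bound.

The chain carries flow, so the path from $w_0$ back to $v_0$ is residual. Its cost is negative. By (1),

$$p(v_0)\ge \frac{l\epsilon}{4}-\Big(\frac{l}{16}+1\Big)\epsilon\ge24M-\epsilon\ge23M.\qquad∎$$

### 5.3 The Remaining Error and the Work

**Theorem 5.6** *A call at stage $i$ in a standard execution returns a circulation with error at least $\min\{\gamma_i,\epsilon\}/520$.*

*Proof:* Consider the output circulation and the final prices. Suppose that a light middle link $(a,b)$ of the second bundle carries flow. Then so do $(y,a)$, $(b,z)$, and the return chain. The residual path $z,b,a,y$ gives $p(z)\le14M+\gamma+3\epsilon\le18M$, contradicting Lemma 5.5.

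Thus the light middle links of the second bundle are empty. The heavy links of both bundles are full. By conservation at $y$, the light middle links of the first bundle carry the same total flow as the probes, which is at most $k<\kappa$. In particular the link $(a,b)$ of index $i$ in the first bundle is not full. By conservation at $a$ and $b$, neither are $(x,a)$ and $(b,y)$.

Since $128\mu\le L$, there is a probe of length $l$ with $128\mu\le l<256\mu$. It is empty by Lemmas 5.4 and 5.5. Together with the path $x,a,b,y$ it forms a residual cycle of cost $l-\gamma\le-\gamma/2$ and length $l+3\le260\mu$. The mean cost of this cycle is at most $-\gamma/(520\mu)$, and $\gamma/\mu=\min\{\gamma,\epsilon\}$. ∎

**Theorem 5.7** *A call at stage $i\ge2$ in a standard execution makes $\Omega(L^2)$ price increases and has scan count $\Omega(Lq^2)$. In the blocking flow method it has at least $L/4$ rounds.*

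*Proof:* The second bundle contains a heavy link, so the return chain carries flow in the output. Define $w_0,\dots,w_h$ on this chain as in Lemma 5.5. Applying Lemma 3.1 to $w_j,\dots,w_h$ shows that $p(w_j)$ is increased at least $(h-j+1)/2$ times, for each $j<h$. The sum of these numbers is $\Omega(L^2)$. A round of the blocking flow method increases $p(w_0)$ at most once, so there are at least $L/4$ rounds.

The anchor and the clique vertices are never deficient. Their total excess is at most $H$, since flow enters this set through a single chain link. Hence the flow on a spoke has absolute value at most $H+q-1<2H$, and the spokes are always residual in both directions. Each clique vertex therefore has a price within $\epsilon$ of that of the anchor at all times, and one increase raises it by at most $2\epsilon$.

By Lemma 5.5 and (1), the final price of the anchor is at least $(L/4-1)\epsilon$. Each of the $q$ clique vertices starts at price zero, and so has its price increased at least $L/8-1$ times. Each has degree $q$. ∎

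## 6 The Lower Bounds

### 6.1 Halving the Error

*Proof of Theorem 1.1:* Let $L$ be the largest power of two not exceeding $n/24$, and put

$$q=\min\{L,\lfloor\sqrt{m/56}\rfloor\},\qquad R=Q,\qquad N=\min\{2q^2-1,\ \lfloor\log_QC\rfloor-3\}.$$

For large $n$ and $C\ge n^5$, the conditions (5) hold. The network has at most $12L+28q^2\le m$ arcs. Its costs have absolute value at most $\gamma_0\le C$, and its capacities are at most $2H=O(m\log n)$. Also

$$L=\Theta(n),\qquad q^2=\Theta(m),\qquad (N-1)\log Q=\Omega(K).$$

Suppose that a call has $\gamma_{i+1}\le\epsilon\le\gamma_i$ for some $0\le i\le N$. Then $\epsilon\ge\gamma_i/Q$ and $2n\lambda=4n\epsilon\le Q^2\gamma_i=\gamma_{i-2}$, so the call is at stage $i$. By Theorem 5.6 there is another call, and its parameter lies between $\epsilon/1040$ and $\epsilon/2$.

The zero circulation has a residual cycle of length five and cost $2-\gamma_0$, through a link of index 0 and the shortest probe. Its error therefore lies in $[\gamma_0/10,\gamma_0]$, and the first call has $\gamma_2\le\epsilon\le\gamma_0$. From then on $\epsilon$ falls by a factor of at most 1040 per call until it is below $\gamma_{N+1}$. The number of calls with $\gamma_{N+1}\le\epsilon\le\gamma_2$ is thus at least

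$$\left\lfloor\frac{(N-1)\log Q}{\log1040}\right\rfloor=\Omega(K).$$

Each of these calls is at some stage $i\ge2$, and Theorem 5.7 applies to it. ∎

Taking $m=n^2$ and $C$ large, and using the upper bounds in Table 1, we obtain the following.

**Corollary 6.1** *With edge lists sorted by cost and prices given by (2), the wave and dynamic tree implementations of the strongly polynomial algorithm have worst-case running time $\Theta(n^5\log n)$ on $n$-vertex networks. So does the edge list implementation of the blocking flow method with any $O(n^2)$-time blocking flow routine.*

### 6.2 Other Scaling Factors

As observed in [8, Section 9], *refine* can be run with $\epsilon=\lambda/\alpha$ for a larger factor $\alpha$. A new arc becomes fixed whenever the error falls by a factor of $2n$ [8, Lemma 4.4]. The number of calls is therefore $O(m(1+\log n/\log\alpha))$. This bound is also tight.

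**Theorem 6.2** *Let $n$ be sufficiently large, let $n\le m\le n^2$, and let $\alpha\ge2$ be an integer, possibly depending on $n$ and $m$. There is a network with at most $n$ vertices, at most $m$ arcs, and no multiple arcs on which every standard execution with factor $\alpha$, started from the zero circulation, makes $\Omega(m(1+\log n/\log\alpha))$ calls.*

*Proof:* Choose $L$ and $q$ as above, and put $R=\alpha Q$ and $N=2q^2-1$. The intervals $[\gamma_i/Q,\alpha\gamma_i]$ for $0\le i\le N$ cover $[\gamma_N,\gamma_0]$. If $\epsilon$ lies in the $i$th interval, then $2n\lambda\le2n\alpha^2\gamma_i\le\gamma_{i-2}$, so the call is at stage $i$. By Theorem 5.6, the next call has parameter at least $\epsilon/(520\alpha^2)$.

The first parameter lies between $\gamma_0/(10\alpha)\ge\gamma_1$ and $\gamma_0$. Hence there are at least $(N-1)\log(\alpha Q)/\log(520\alpha^2)$ calls. ∎

## 7 The Choice of Arcs

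The rule that a push uses a cheapest admissible arc was needed only in Lemma 3.1. In this section we drop the rule and return to the factor $\alpha=2$. If multiple arcs are allowed, $\Omega(m)$ calls can still be forced.

**Theorem 7.1** *For every $N\ge1$ there is a network with ten vertices and $O(N)$ arcs, including multiple arcs, and an initial circulation from which the algorithm with prices (2) makes $\Omega(N)$ calls under every execution of the generic method.*

*Proof:* Put $B=N+3$ and $\gamma_i=8^{N+1-i}$. Block $\beta\in\{0,1\}$ has vertices $v,x,y,x',y'$ and the following edges:

* links $(v,x)$ and $(v,y)$ of cost 1 and capacity $2B$;
* two edges of cost zero whose capacities fix a flow of $B$ from $x$ to $v$ and from $y$ to $v$;
* links $(x,x')$ and $(y,y')$ of cost zero and capacity 1;
* for each index $0\le i\le N$ with $i\equiv\beta\pmod 2$, links $(x,y)$ and $(y,x)$ of cost $-\gamma_i$ and capacity 1.

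Initially the indexed links are empty, so the error is $\gamma_0$. In any circulation, $(v,x)$ and $(v,y)$ are neither full nor empty. A link of index $j$ that is not full therefore lies on a residual triangle of mean cost $-\gamma_j/3$.

Consider a call with $2\gamma_i<\lambda\le2\gamma_{i-1}$, where $1\le i\le N$, and look at block $i\bmod2$. Its links of index less than $i$ are full, because $\gamma_{i-2}/3>\lambda$. All its residual arcs thus have cost greater than $-\lambda$, and all its initial prices are zero. The saturation step fills the indexed links and empties $(v,x)$ and $(v,y)$.

Now $v$ must be relabeled to price $\epsilon+1$ and must push its whole excess $2B$, say to $x$. From then on $y$ is the only deficient vertex of the block, so its price stays zero. Vertex $x$ has excess $B$. Because of the link $(x,x')$, its first relabeling gives it price exactly $\epsilon$. At this price the arc back to $v$ is not admissible, and the other arcs can take at most $N+2<B$ units. So $x$ is relabeled again, and its final price is at least $2\epsilon$.

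Since $\gamma_i<\epsilon$, the link $(y,x)$ of index $i$ ends with reduced cost greater than $\epsilon$, and is empty. The new error is at least $\gamma_i/3\ge\lambda/48$. Reducing the error from $\gamma_0$ to $2\gamma_N$ therefore takes $\Omega(N)$ calls. ∎

If the amounts pushed may also be chosen, no such theorem is possible. A *partial push* sends any positive amount up to that of the ordinary push.

**Theorem 7.2** *If partial pushes are allowed, then on every input some execution of one call of the generic method returns a minimum-cost circulation.*

*Proof:* Along with the pseudoflow $f$, we maintain an optimal circulation $g$ such that no arc of $D=\{(v,w):f(v,w)<g(v,w)\}$ is admissible. After the saturation step there are no admissible arcs, so any optimal $g$ will do. A push preserves the invariant, since the only arc it can add to $D$ has positive reduced cost.

Perform ordinary pushes until none applies. Arcs of $D$ are residual and inadmissible, so every cycle in $D$ has nonnegative cost. While there is such a cycle, decrease $g$ around it until one of its arcs leaves $D$. This keeps $g$ feasible and optimal, and adds no arc to $D$.

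If $D$ is now empty, then $f=g$ and we are done. Otherwise some vertex $v$ has an outgoing arc in $D$ and no incoming one. Its excess is the sum of $g-f$ over its outgoing arcs in $D$, so it is active. No push applies, so we may relabel it. Then push exactly $g-f$ along each arc of $D$ that has become admissible. This restores the invariant, and we repeat.

The bound on relabelings and the acyclicity of the admissible graph [8, Lemma 5.9 and Corollary 5.6] do not depend on the amounts pushed. Between relabelings we make at most one partial push per arc, followed by ordinary pushes in an acyclic graph that only loses arcs. Hence the process terminates. ∎

The execution in this proof knows an optimal circulation, so it is not an algorithm. It shows that a lower bound on the number of calls must use some restriction on the pushes beyond admissibility.

## 8 Remarks

Our proofs use the prices (2), which are zero far from the arcs of large negative cost. Other price functions fit the same circulation, and the question of Goldberg and Tarjan leaves room for changing this step. We have not analyzed such variants. Nor have we analyzed the version in [8, Section 4.1], which omits tightening and carries prices from one call to the next.

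For the generic method, it would be interesting to know whether Theorem 1.1 holds for randomly ordered edge lists. Lemma 3.1 is the only part of the argument that depends on their order.

On sparse networks, the lower bound on time differs from the upper bound by the factor $\log(n^2/m)$ that comes from the data structures. The worst-case numbers of calls, blocking flows, price increases, and edge scans in standard executions are determined up to constant factors.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice-Hall, 1993.

[2] D. P. Bertsekas. *Distributed Asynchronous Relaxation Methods for Linear Network Flow Problems.* Technical report, Laboratory for Information and Decision Systems, M.I.T., 1986.

[3] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671, 2022.

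[4] J. Cheriyan and S. N. Maheshwari. Analysis of preflow push algorithms for maximum network flow. *SIAM J. Comput.*, 18:1057–1086, 1989.

[5] K. Cornelissen and B. Manthey. Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm. *J. Graph Algorithms Appl.*, 24:397–421, 2020.

[6] Z. Galil and É. Tardos. An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm. *J. Assoc. Comput. Mach.*, 35:374–386, 1988.

[7] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *J. Assoc. Comput. Mach.*, 36:873–886, 1989.

[8] A. V. Goldberg and R. E. Tarjan. *Finding Minimum-Cost Circulations by Successive Approximation.* Technical Report CS-TR-106-87, Princeton University, 1987. Journal version in *Math. Oper. Res.*, 15:430–466, 1990.

[9] B. Haeupler, Y. Jiang, and T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.

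[10] C. Konrad, K. K. Naidu, A. Walton, and Y. Wang. On the Assadi Liu Tarjan auction algorithm for bipartite matching: simplification, alternative analysis, and hard instance. arXiv:2607.07439, 2026.

[11] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41:338–350, 1993.

[12] T. Radzik and A. V. Goldberg. Tight bounds on the number of minimum-mean cycle cancellations and related results. *Algorithmica*, 11:226–242, 1994.

[13] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

[14] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[15] N. Zadeh. Theoretical efficiency of the Edmonds-Karp algorithm for computing maximal flows. *J. Assoc. Comput. Mach.*, 19:184–192, 1972.
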